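# When Is a Symmetry an Instrument? Amenability and the Price of Augmentation in Causal Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known symmetry can be passed to an off-the-shelf partial identification (PI) solver by transforming treatments at random and declaring the transformation an instrument. We determine how much of the symmetry's identifying power this recovers when the confounder is non-additive and may itself be moved by the symmetry. Augmentation approaches the sharp bounds in every convex PI model if and only if the group is amenable. For every other group there are data whose sharp interval is arbitrarily short, while every augmentation leaves it almost vacuous. For finitely generated groups we find the optimal rate. With $m$ transformations and instrument leak $\delta$, the worst-case excess width has order $\min\{1,I(m)/\delta\}$, where $I$ is the group's isoperimetric profile. A given accuracy therefore costs polynomially many transformations for translations, exponentially many once rescalings are added, and is unattainable for shears. With an exact instrument, sharp bounds under planar lattice translations are uncomputable. The guarantees for compact groups and for finite augmentation extend to non-convex graphical models.

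## 1 Introduction

When hidden confounding prevents identification, PI reports the causal effects compatible with the data and the assumptions. Bounds are *sharp* when they contain no other values. Each new assumption normally calls for a new solver.

Akbar et al. (2026) introduced symmetry as a PI assumption, together with a way of avoiding that work. Their method applies data augmentation (DA) with a random transformation $T$ and gives $T$ to an existing solver as an instrumental variable (IV). They prove validity and sharpening under additive confounding. Their comparison with an explicit symmetry constraint requires a compact group and a completeness assumption, and yields only an inclusion. They leave latent confounders, general queries and equivariance for future work. So it has remained unknown whether a symmetry carries more information than the instrument it generates, and how many transformations it takes to extract that information.

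**Contributions.** We answer both questions. DA is asymptotically sharp exactly for amenable groups, and otherwise it can lose almost all of the information (Thm. 1). We give matching upper and lower bounds on the loss from using $m$ transformations (Thm. 2), which also hold under additive confounding (Prop. 1). With an exact instrument, no algorithm can approximate the sharp bounds (Thm. 3). Finally, we extend the positive results to general causal graphs (Thm. 4). The lower bounds rest on showing that IV data can impose arbitrary local logical constraints on potential outcomes (Lem. 2).

## 2 Preliminaries

### 2.1 Latent confounding and response functions

We observe the law $p$ of an instrument $Z$, a treatment $X$ in a Polish metric space $\mathcal X$, and an outcome $Y\in[0,1]$. The model is
$$Y=f(X,U),\qquad U\perp Z,$$
where $X$ may depend on $(Z,U)$ in any way.

The *response function* $R=f(\cdot,U)$ lies in the set $\mathcal R$ of 1-Lipschitz maps $\mathcal X\to[0,1]$. This set is compact and metrizable under pointwise convergence. For countable $\mathcal X$ we use the discrete metric, so responses are unrestricted. We write $Q$ for a law of $R$ and give such laws the weak topology. The target is
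$$h_Q(x)=\mathbb E_Q R(x)=\mathbb E[Y\mid \mathrm{do}(x)].$$

### 2.2 Partial identification

A PI model consists of a penalty $\Lambda$ and a budget $\delta\geq0$. Its identified set is $\mathcal Q_{\rm pi}=\{Q:\Lambda(Q,p)\le\delta\}$.

**Assumption 1** (a latent leaky-IV model). For a law $\pi$ of $(X,Y)$, let $\ell(Q,\pi)$ be the least value of $\Pr(Y\neq R(X))$ over couplings of $Q$ and $\pi$. Take
$$\Lambda(Q,p)=\mathbb E\,\ell(Q,p_{XY\mid Z}).$$

This lets exclusion fail for a fraction $\delta$ of the population, in the manner of Horowitz and Manski (1995). For $\delta=0$ and discrete treatments it is the model of Balke and Pearl (1997).

### 2.3 Symmetry and amenability

Let $G$ be a locally compact, second countable group acting continuously on $\mathcal X$ by isometries. It acts on responses by $(gr)(x)=r(g^{-1}x)$. We write $gp$ for the law of $(Z,gX,Y)$.

Call $Q$ *symmetric* if $gQ=Q$ for all $g$. This holds whenever
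$$f(gx,gu)=f(x,u),\qquad gU\overset d=U, \tag{1}$$
and every symmetric law has this form with $U=R$. For example, rotating an object together with its hidden surroundings may preserve the outcome, while the surroundings have no preferred direction. In the additive model $Y=h(X)+U$, symmetry is exactly invariance of $h$. The sharp symmetry-informed set and interval are
$$\mathcal Q_{\rm inv}=\{Q\in\mathcal Q_{\rm pi}:Q\text{ symmetric}\},\qquad \mathcal H_{\rm inv}(x)=\{h_Q(x):Q\in\mathcal Q_{\rm inv}\}.$$
We call $p$ *well specified* if $\Lambda(Q_0,p)=0$ for some symmetric $Q_0$.

**Assumption 2** (a convex PI model). The response class is any compact metrizable space with a continuous $G$-action. The penalty is nonnegative, convex and lower semicontinuous in $Q$, and satisfies $\Lambda(gQ,gp)=\Lambda(Q,p)$.

Asm. 1 is a special case, since $\ell$ is an optimal transport cost with a bounded lower semicontinuous integrand (Villani, 2009, Ch. 4). Over a compact invariant class, so are the confounding penalty $\|\mathbb E[Y\mid X]-h_Q(X)\|_2^2$ and the IV penalty $\|\mathbb E[Y-h_Q(X)\mid Z]\|_2^2$ of Akbar et al. (2026). Several budgets may be imposed together.

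The group is *amenable* if either of the following equivalent conditions holds (Bekka et al., 2008, App. G):

1. There is a *Reiter sequence*: probability measures $\nu_n$ on $G$ with $\|\nu_ns-\nu_n\|_{\rm TV}\to0$ for every $s\in G$.
2. Every continuous action of $G$ on a nonempty compact Hausdorff space preserves a probability measure.

Compact, abelian and Euclidean motion groups are amenable. The Lorentz group and the affine and projective groups of the plane are not.

Our constructions use the treatment spaces
$$\mathcal X_J=(G\times J)\sqcup\{\circ\},\qquad g(g',j)=(gg',j),\qquad g\circ=\circ,$$
where $J$ is finite and $\circ$ means "untreated". Each copy of $G$ has a compatible left-invariant metric bounded by one. All other distances between distinct points equal one.

## 3 A Symmetry Instrument

**DA as an instrument.** Draw $T\sim\nu$ independently of everything else. Give the solver the instrument $(Z,T)$, the treatment $TX$ and the outcome $Y$. Knowing nothing about symmetry, it accepts the laws $Q$ satisfying
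$$\int\Lambda(Q,gp)\,\nu(dg)\le\delta. \tag{2}$$
For the confounding penalty, (2) amounts to supplying $T$ as a covariate.

We add one step to this recipe: the query is augmented too. In place of $\mathrm{do}(x)$, we ask the solver about the randomized intervention $\mathrm{do}(Tx)$. Writing $Q^\nu=\int g^{-1}Q\,\nu(dg)$, the output is
$$\mathcal Q_\nu=\{Q^\nu:Q\text{ satisfies (2)}\},\qquad \mathcal H_\nu(x)=\Big\{\int h_Q(gx)\,\nu(dg):Q\text{ satisfies (2)}\Big\}.$$
By convexity, $\mathcal H_{\rm inv}(x)$ and $\mathcal H_\nu(x)$ are intervals.

**Validity.** The recipe is safe, and two of its ingredients cannot be weakened.

**Lemma 1** (valid instruments with DA).

(A) Under Asm. 2, $\mathcal Q_{\rm inv}\subseteq\mathcal Q_\nu\subseteq\mathcal Q_{\rm pi}$ for every $\nu$.

(B) If $\nu$ has full support, the post-DA response $TR$ is independent of $T$ if and only if $Q$ is symmetric.

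(C) Let $\mathcal X=G$ be countable, and draw $T\sim\nu_x$ when $X=x$. Suppose that $\ell(Q,p_{XY})=0$ implies $\ell(Q,p_{TX,Y})=0$ for every symmetric $Q$ and every $p$. Then $\nu_x$ does not depend on $x$.

By (B), symmetry of $Q$ is exactly the assumption that makes $T$ an instrument. By (C), moving each treatment to a canonical representative of its orbit does not preserve the causal model.

**Sharpness.** We now ask when the first inclusion in (A) can be closed.

**Theorem 1** (sharp bounds with DA if and only if $G$ is amenable).

(A) Let $G$ be amenable with Reiter sequence $(\nu_n)$. Under Asm. 2, every neighborhood of $\mathcal Q_{\rm inv}$ contains $\mathcal Q_{\nu_n}$ for all large $n$. Hence, if $\mathcal Q_{\rm inv}\ne\varnothing$, the bounds on every continuous functional of $Q$ converge to the sharp bounds. If $G$ is compact and $\nu$ is Haar measure, then $\mathcal Q_\nu=\mathcal Q_{\rm inv}$.

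(B) Let $G$ be non-amenable and $0<\varepsilon<1/2$. Under Asm. 1, there are well-specified data $p$ on some $\mathcal X_J$, with a finitely valued instrument, a query $x_0$ and a number $\delta_0>0$ such that
$$\mathcal H_{\rm inv}(x_0)\subseteq[0,\varepsilon],\qquad \mathcal H_\nu(x_0)\supseteq[\varepsilon,1-\varepsilon]$$
for every $\delta\in[0,\delta_0]$ and every probability measure $\nu$ on $G$.

Part (A) needs no completeness assumption. Part (B) comes from a conservation law. View some potential outcomes as a flow on $G$. Under a symmetric law, expected inflow equals expected outflow. The solver checks only that one law fits every transformed dataset. A non-amenable group carries a bounded flow with a source at every point, and that flow passes all of these checks.

## 4 The Price of Finite Augmentation

In practice only finitely many transformations are used. Let $G$ be discrete and generated by a finite set $S=S^{-1}$ with $e\notin S$. Suppose the observed treatments and the query $x_0$ lie in the window
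$$\mathcal W=\big((S\cup\{e\})\times J\big)\cup\{\circ\}.$$
Any finite subset of $\mathcal X_J$ lies in such a window after enlarging $S$. For finite $F\subseteq G$, let $\partial F=\{(g,s)\in F\times S:gs\notin F\}$. The *isoperimetric profile* of $G$ and the *excess width* of an augmentation are
$$I(m)=\min_{1\le|F|\le m}\frac{|\partial F|}{|F|},\qquad \Delta(p,\nu)=|\mathcal H_\nu(x_0)|-|\mathcal H_{\rm inv}(x_0)|.$$

**Theorem 2** (optimal rate with DA). Under Asm. 1, there is $c\in(0,1)$ depending only on $|S|$ such that the following hold.

(A) Let $0<\delta\le1$, and let $\nu$ be uniform on a set attaining $I(m)$. For every $J$ and every well-specified $p$ on $\mathcal W$,
$$\Delta(p,\nu)\le4(|S|+1)\min\{1,I(m)/\delta\}.$$

(B) For each $0<\delta\le c$ there are $J$, $x_0$ and a single well-specified $p$ on $\mathcal W$ such that, for every $m$ and every $\nu$ supported on at most $m$ elements,
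$$\Delta(p,\nu)\ge c\min\{1,I(m)/\delta\}.$$

(C) Let $\delta=0$, $m<|G|$ and $\varepsilon>0$. There are well-specified data on such a window for which $\mathcal H_{\rm inv}(x_0)$ is a single point, while $|\mathcal H_\nu(x_0)|\ge1-\varepsilon$ for every $\nu$ supported on at most $m$ elements.

The upper bound does not depend on the numbers of orbits, instrument levels or outcome values. The lower bound allows $\nu$ to be chosen after seeing $p$. Known profiles (Coulhon and Saloff-Coste, 1993; Pittet and Saloff-Coste, 1999; Kassabov, 2007) give the following worst-case costs of a small excess width $\varepsilon$.

| Symmetry | $I(m)$ | Transformations needed |
|---|---|---|
| Translations $\mathbb Z^d$ | $\asymp m^{-1/d}$ | $\Theta((\varepsilon\delta)^{-d})$ |
| Shifts and rescalings, $\langle x\mapsto x+1,\ x\mapsto2x\rangle$ | $\asymp1/\log m$ | $\exp\Theta(1/(\varepsilon\delta))$ |
| Permutations of $d$ items, with expanding generators | bounded below for $m\le d!/2$ | more than $d!/2$ |
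| Shears $\mathrm{SL}_2(\mathbb Z)$ | bounded below | no number suffices |

**Additive confounding.** The same rate governs the moment-based IV model.

**Proposition 1** (additive rate). Take candidates $h:\mathcal X_J\to[0,1]$ and the constraint $\|\mathbb E[Y-h(X)\mid Z]\|_2\le\delta$, which becomes $\|\mathbb E[Y-h(TX)\mid Z,T]\|_2\le\delta$ after DA. Then Thm. 2(A) holds, and Thm. 2(B) holds with a binary instrument and $c=1/(64|S|)$.

**Computability.** Bounds in finite discrete causal models can be computed automatically (Duarte et al., 2024). For $G=\mathbb Z^2$ and $\delta>0$, Thm. 2(A) likewise gives any desired accuracy through a finite linear program. This guarantee deteriorates as $\delta\to0$, and at $\delta=0$ every method fails.

**Theorem 3** (uncomputable sharp bounds). Take Asm. 1 with $G=\mathbb Z^2$ and $\delta=0$, and fix a rational $\alpha\in(0,1/4]$. No algorithm, given $x_0$ and a well-specified $p$ with finite support and rational entries, distinguishes
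$$\mathcal H_{\rm inv}(x_0)=\{\alpha\}\qquad\text{from}\qquad\mathcal H_{\rm inv}(x_0)\supseteq[\alpha,1-\alpha].$$

### 4.1 Symmetry as an instrument in general graphs

Models with several independent latent variables need not be convex. Consider any acyclic causal graph with independent latent roots in which $Y$ is the only child of $X$. Suppose one latent root $U$ has exactly $X$ and $Y$ as its children. If $X$ and $Y$ already share a latent parent, adding such a root leaves the unconstrained model unchanged.

Mechanisms are now arbitrary measurable functions. Call a structural model symmetric if (1) holds for some action on $U$, with the other parents of $Y$ held fixed. Define two sets:

- $\mathcal H^\delta_{\rm inv}$ contains the values $h(x_0)$ of symmetric models whose observed law is within $\delta$ of $p$ in total variation.
- $\mathcal H^\delta_\nu$ contains the values $\int h(gx_0)\,\nu(dg)$ of all models on the graph with an added observed root $T\sim\nu$ and edge $T\to X$, whose observed law is within $\delta$ of the augmented law.

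**Theorem 4** (sharp graphical bounds with DA). For every $\nu$ and $\delta\ge0$, we have $\mathcal H^\delta_{\rm inv}\subseteq\mathcal H^\delta_\nu$. Moreover:

(A) If $G$ is compact and $\nu$ is Haar measure, the two sets are equal.

(B) If $G$ is discrete, $X$ and $x_0$ lie in $\mathcal W$, and $\nu$ is uniform on a finite set $F$, then
$$\mathcal H^\delta_\nu\subseteq\mathcal H^{\delta+\eta}_{\rm inv}+[-\eta,\eta],\qquad \eta=(|S|+1)\frac{|\partial F|}{|F|}.$$

## 5 Discussion

**Limitations.** All results concern population laws and exact symmetries. The lower bounds are worst-case statements, and a particular dataset may need far fewer transformations. Under Asm. 1, the hard instance in Thm. 2(B) has $O(1/\delta)$ orbits and instrument levels, and its constant decays exponentially in $|S|$. The matching rate is proved only for discrete groups acting freely on the treated levels.

**Broader applicability.** Lem. 1(A) and Thm. 1(A) use only Asm. 2. They therefore cover equivariance, where $G$ also transforms outcomes, provided the action preserves the compact response class. They also cover continuous queries about the joint law of several potential outcomes.

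**Related work.** Treating $T$ as an instrument is due to Akbar et al. (2025, 2026). Chernozhukov et al. (2013) similarly read time homogeneity in panels as making time an instrument. Rabel and Runge (2026) use symmetries for point identification. The view of IV data as a selection from the graph of a response function appears in Beresteanu et al. (2012) and Song et al. (2024).

The averaging in Thm. 1(A) is the Hunt–Stein argument; see Bondar and Milnes (1981) and Orbanz (2024). The link between non-amenability and flows is classical (Dixmier, 1950; Block and Weinberger, 1992). Partitioning by random priorities is also standard (e.g., Călinescu et al., 2005). Wang and Navascués (2017) use tilings to obtain no-go theorems for translation-invariant marginals. What is new here is the realization of these obstructions in IV data, and the resulting characterization and rates.

Tahmasebi et al. (2026) show that, for compact groups and finite-dimensional projection estimators, a number of augmentations independent of group size gives the full statistical benefit. They also show that exact invariance requires all of a finite group, a counterpart of Thm. 2(C). By Thm. 2(B), even constant accuracy can require half of the group in nonparametric PI. William et al. (2025) show that symmetric observations need not have symmetric explanations when latent sources are independent. The shared latent in Thm. 4 avoids that obstruction.

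**Future work.** Three problems remain open: (i) matching rates for Lie groups, (ii) rates for actions with nontrivial stabilizers, and (iii) the trade-off between the numbers of observations and transformations.

**Conclusion.** A symmetry can always be exchanged for an instrument precisely when its group is amenable. For discrete groups, the isoperimetric profile gives the cost of the exchange.

## Appendix A: Proofs

### Technical Preliminaries

**Clauses.** A *literal* is a statement $R(x)\in B$, where $x\neq\circ$ and $B\subseteq[0,1]$ is Borel. A *clause* is a disjunction of finitely many literals.

Fix a probability measure $\rho$ on $[0,1]$, a number $\lambda\in(0,1]$ and an integer $M$. Put $V=\{1/M,2/M,\dots,1\}$. Call $Q$ *regular* if:

- $R(\circ)$ is uniform on $V$ and independent of the rest of $R$;
- the law of each $R(x)$, $x\ne\circ$, lies between $\lambda\rho$ and $\rho/\lambda$.

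Regularity is preserved by $G$.

**Lemma 2** (instruments enforce clauses). Let $C$ be a clause with $w$ literals, and let $M\ge2w/\lambda^2$. There are laws $\pi_{C,v}$ of $(X,Y)$, for $v\in V$, such that:

(A) every $Q$ satisfies $Q(C\text{ false})\le\sum_v\ell(Q,\pi_{C,v})$;

(B) if $Q$ is regular and $C$ holds $Q$-a.s., then $\ell(Q,\pi_{C,v})=0$ for all $v$.

*Proof.* Write the literals as $R(x_j)\in B_j$. For each $j$, let $\pi_{C,v}$ place the measure $\rho|_{B_j}/(\lambda M)$ on $\{x_j\}\times[0,1]$. This uses mass at most $w/(\lambda M)\le1/2$. Spread the remaining mass uniformly on $\{\circ\}\times(V\setminus\{v\})$.

**Part (A).** If $C$ is false and $R(\circ)\notin V\setminus\{v\}$, then $Y\ne R(X)$ a.s. under any coupling with $\pi_{C,v}$. The condition on $R(\circ)$ always holds for at least one $v$. Summing over $v$ gives the claim.

**Part (B).** We specify how units choose $X$, and set $Y=R(X)$. Let $\mu_j$ be the law of $R(x_j)$, and define
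$$\sigma_j(dy)=Q\big(j\text{ is the first true literal},\ R(x_j)\in dy\big).$$
By regularity, $\sigma_j\le\rho|_{B_j}/\lambda$. Units with $R(\circ)=v$ choose the treatment in their first true literal. They contribute $\sigma_j/M$, leaving a deficit
$$0\le\zeta_j:=\frac{\rho|_{B_j}/\lambda-\sigma_j}{M}\le\frac{\mu_j}{\lambda^2M}.$$
Every other unit draws $j$ uniformly and chooses $x_j$ with probability
$$\frac{w}{1-1/M}\,\frac{d\zeta_j}{d\mu_j}(R(x_j))\le\frac{2w}{\lambda^2M}\le1.$$
Otherwise it chooses $\circ$. These units contribute exactly $\zeta_j$. Their choices are independent of the value of $R(\circ)\in V\setminus\{v\}$, so untreated outcomes are uniform on that set. Thus $(X,Y)\sim\pi_{C,v}$. ∎

**Encoded data.** Suppose $0\in J$. Take a finite list of clauses, an $M$ large enough for all of them, and a symmetric regular law $Q_0$ satisfying them a.s. The *encoded data* $p$ has $Z$ uniform on $n$ arms. These are the arms $\pi_{C,v}$ and one anchor arm. In the anchor arm, $X=(e,0)$ and $Y$ has the law of $R(e,0)$ under $Q_0$.

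The anchor's leak is the total variation distance between the laws of $R(e,0)$ under $Q$ and $Q_0$. By Lem. 2(A), $\Lambda(Q,p)\le\delta$ implies
$$|h_Q(e,0)-h_{Q_0}(e,0)|+\sum_CQ(C\text{ false})\le n\delta. \tag{3}$$
By Lem. 2(B), a regular $Q$ satisfying all clauses a.s. has
$$n\Lambda(Q,p)=\mathrm{TV}\big(\mathrm{law}_Q\,R(e,0),\ \mathrm{law}_{Q_0}R(e,0)\big). \tag{4}$$
In particular, $p$ is well specified. When constructing laws for encoded data, we describe $R$ only away from $\circ$, and take $R(\circ)$ independent and uniform on $V$.

**Tilings and flows.** The next two lemmas supply the upper and lower bounds respectively.

**Lemma 3** (random tiling). In the setting of §4, let $F\subseteq G$ be finite and nonempty, and put $\eta=(|S|+1)|\partial F|/|F|$. There are a random element $\omega$ with $G$-invariant law, a map $\Phi(x,\omega)\in\mathcal X_J$, and a variable $\tau(\omega)$ uniform on $F$, such that
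$$\Phi(gx,g\omega)=\Phi(x,\omega),\qquad \Pr\big(\Phi(x,\omega)=\tau x\text{ for all }x\in\mathcal W\big)\ge1-\eta.$$

*Proof.* Let $\omega$ assign i.i.d. uniform labels to $G$, with $(g\omega)(u)=\omega(g^{-1}u)$. Discard the invariant null set of ties. Put $K=S\cup\{e\}$. For $u\in G$, let $\gamma(u)$ be the element of $uKF^{-1}$ with the least label. Define
$$\Phi((u,j),\omega)=(\gamma(u)^{-1}u,\ j),\qquad\Phi(\circ,\omega)=\circ.$$
Replacing $(u,\omega)$ by $(gu,g\omega)$ replaces $\gamma(u)$ by $g\gamma(u)$. This proves invariance.

Let $\tau^{-1}$ be the element of $F^{-1}$ with the least label, so that $\tau$ is uniform on $F$. For $u\in K$ we have $F^{-1}\subseteq uKF^{-1}\subseteq K^2F^{-1}$. Hence $\gamma(u)=\tau^{-1}$ for all $u\in K$ whenever the least label in $K^2F^{-1}$ falls in $F^{-1}$. This has probability $|F|/|FK^2|$. Finally, $FK^2=FK\cup(FK\setminus F)S$, so
$$|FK^2|-|F|\le(|S|+1)|FK\setminus F|\le(|S|+1)|\partial F|.\qquad∎$$

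For $\varphi:G\times S\to[0,1]$, view $\varphi(g,s)$ as flow from $g$ to $gs$, and set
$$\operatorname{div}\varphi(g)=\sum_{s\in S}\big[\varphi(g,s)-\varphi(gs^{-1},s)\big].$$

**Lemma 4** (flows with sources).

(A) In the setting of §4, let $|F|\le m$ and $0\le\eta\le\min\{1,I(m)\}$. There is a random $\{0,1\}$-valued flow with $\operatorname{div}\varphi(g)\sim\mathrm{Bernoulli}(\eta)$ for every $g\in F$.

(B) If a locally compact, second countable $G$ is non-amenable, there are finitely many $s_j\in G$, 1-Lipschitz maps $\psi_j:G\to[0,1]$, and $\eta>0$ such that
$$\sum_j[\psi_j(g)-\psi_j(gs_j)]\ge\eta\quad\text{for all }g\in G.$$

*Proof.* **Part (A).** Give each arc $g\to gs$ touching $F$ capacity one, and merge $G\setminus F$ into a sink. Join a new source to each $g\in F$ with capacity $\eta$. A cut whose source side meets $F$ in $A$ has capacity $\eta|F\setminus A|+|\partial A|\ge\eta|F|$. By max-flow min-cut, some flow with values in $[0,1]$ has divergence $\eta$ throughout $F$.

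The polytope of such flows with $0\le\operatorname{div}\varphi\le1$ on $F$ has integral vertices, because directed incidence matrices are totally unimodular (Schrijver, 1986, Ch. 19). Write our flow as the mean of a random vertex, and extend it by zero.

**Part (B).** Take a compact $G$-space $\Xi$ with no invariant probability measure. Let $\mathcal N\subseteq C(\Xi)$ be spanned by the functions $u(\xi)-u(s^{-1}\xi)$. If $\mathcal N$ missed the open cone of strictly positive functions, Hahn–Banach separation would give a nonzero positive functional vanishing on $\mathcal N$. After normalization, this would be an invariant probability measure. So there are finitely many $u_j,s_j$ with
$$\sum_j[u_j(\xi)-u_j(s_j^{-1}\xi)]\ge1\quad\text{for all }\xi.$$

Fix $\xi_0$ and set $\psi_j(g)=u_j(g^{-1}\xi_0)$. These functions satisfy the required inequality with constant one. They are uniformly continuous in the left-invariant metric, since
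$$|\psi_j(gv)-\psi_j(g)|\le\sup_\xi|u_j(v^{-1}\xi)-u_j(\xi)|\to0\quad\text{as }v\to e.$$
A bounded uniformly continuous function is a uniform limit of bounded Lipschitz functions. Approximate closely enough to keep the sum above $1/2$. Then multiply by a small common factor and add $1/2$. ∎

### A.1 Proof of Thm. 1—Sharp bounds with DA

We (i) show that limits of Reiter averages are symmetric, and (ii) encode a conservation law that a Lipschitz flow evades.

**Part (A).** Suppose that, along a subsequence, laws $Q_n^{\nu_n}\in\mathcal Q_{\nu_n}$ avoid an open set $O\supseteq\mathcal Q_{\rm inv}$. By compactness, we may assume they converge to some $Q\notin O$. Lem. 1(A) and lower semicontinuity give $Q\in\mathcal Q_{\rm pi}$. For each $s\in G$,
$$\|s^{-1}Q_n^{\nu_n}-Q_n^{\nu_n}\|_{\rm TV}=\|Q_n^{\nu_ns}-Q_n^{\nu_n}\|_{\rm TV}\le\|\nu_ns-\nu_n\|_{\rm TV}\to0.$$
Thus $Q\in\mathcal Q_{\rm inv}$, a contradiction. For Haar measure, every $Q^\nu$ is already symmetric, so Lem. 1(A) gives equality.

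**Part (B): clauses.** Take $s_j,\psi_j,\eta$ from Lem. 4(B), indexed by $1\le j<k$. Put $\alpha=\varepsilon/3$, and choose integers $L\ge1/\eta$ and $N\ge2kL/\alpha$. Use orbits $0,\dots,L$, writing $o_i(g)=R(g,i)$, and $k-1$ further orbits with responses $\varphi_j(g)$. The query is $x_0=(e,L)$. For $1\le i\le L$, define
$$E_i=o_i(e)-o_{i-1}(e)-\sum_j[\varphi_j(e)-\varphi_j(s_j)].$$
Then $E_i+k$ is the sum of $2k$ numbers $y_1,\dots,y_{2k}\in[0,1]$, namely
$$o_i(e),\qquad\varphi_j(s_j),\qquad1-o_{i-1}(e),\qquad1-\varphi_j(e).$$
For each $i$ and each $t\in\{0,1/N,\dots,1\}^{2k}$ with $\sum_lt_l>k$, include the clause $\bigvee_l\{y_l<t_l\}$.

If $E_i\le0$, all clauses of layer $i$ hold. Conversely, suppose they all hold, and round $y$ down to the grid. The rounded vector has sum at most $k$, since otherwise its clause would be false. As $E_i\le k$ always, we obtain
$$E_i\le2k/N+k\,\mathbf 1\{\text{some clause of layer }i\text{ is false}\}. \tag{5}$$

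**Two laws.** Take $\rho$ to be Lebesgue measure and $\lambda=\alpha$. Let $A$ be uniform on $[0,1]$. Under both $Q_0$ and $Q_1$, set $R\equiv A$ with probability $\alpha$. Otherwise set $R\equiv\alpha A$ under $Q_0$, and under $Q_1$ set
$$o_i\equiv\alpha A+(1-\alpha)i/L,\qquad\varphi_j=\alpha A+(1-\alpha)\psi_j.$$
All responses are 1-Lipschitz, and all marginal densities lie in $[\alpha,1/\alpha]$. So both laws are regular. The law $Q_0$ is symmetric and has $E_i=0$. Let $p$ be its encoded data.

**The sharp interval.** Away from $\circ$ we have $h_{Q_0}\le\alpha$. Under a symmetric $Q$ the flow terms cancel in expectation, so $h_Q(x_0)=h_Q(e,0)+\sum_i\mathbb E_QE_i$. For $Q\in\mathcal Q_{\rm inv}$, (3) and (5) give
$$h_Q(x_0)\le\alpha+2kL/N+kn\delta\le\varepsilon$$
whenever $\delta\le\delta_0:=\alpha/(kn)$.

**The post-DA interval.** Since $1/L\le\eta$, every translate $g^{-1}Q_1$ has $E_i\le0$ a.s. It also gives $o_0(e)$ the same law as $Q_0$ does. By (4), $\Lambda(Q_1,gp)=0$ for all $g$, so $Q_1$ satisfies (2) for every $\nu$. Moreover, $h_{Q_1}(gx_0)\ge(1-\alpha)^2\ge1-\varepsilon$ for all $g$. The interval $\mathcal H_\nu(x_0)$ also contains $h_{Q_0}(x_0)\le\varepsilon$, which proves the claim. ∎

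### A.2 Proof of Thm. 2—Optimal rate with DA

We (i) make an accepted law symmetric by tiling, (ii) encode $L$ conservation laws, and (iii) use $L$ independent flows to amplify the loss.

**Part (A).** Let $F$ attain $I(m)$, and put $\eta=(|S|+1)I(m)$. Suppose $Q$ satisfies (2). Draw $R\sim Q$ independently of $\omega$ from Lem. 3.

The law $Q'$ of $R(\Phi(\cdot,\omega))$ is symmetric. The response $R(\tau\,\cdot)$ has law $Q^\nu\in\mathcal Q_{\rm pi}$. The two responses agree on $\mathcal W$ with probability at least $1-\eta$. Gluing couplings gives
$$\Lambda(Q',p)\le\delta+\eta,\qquad|h_{Q'}(x_0)-h_{Q^\nu}(x_0)|\le\eta.$$
Mix $Q'$ with a symmetric zero-leak law, giving the latter weight $\eta/(\delta+\eta)$. The mixture belongs to $\mathcal Q_{\rm inv}$. Its value at $x_0$ is within $\eta+\eta/\delta\le2\eta/\delta$ of $h_{Q^\nu}(x_0)$. Applying this at both endpoints gives $\Delta\le4\eta/\delta$. Also $\Delta\le1$.

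**Lower bounds: clauses.** Fix $\alpha\in(0,1/4]$ and $L\ge1$, and put $k=|S|+1$. Let $\rho$ be uniform on $\{0,1\}$, with $\lambda=2\alpha$ and $M=\lceil2(k+1)/\lambda^2\rceil$. Take
$$J=\{0,\dots,L\}\sqcup(\{1,\dots,L\}\times S).$$
Write $o_i(g)=R(g,i)$ and $\varphi_i(g,s)=R(g,(i,s))$, and let $x_0=(e,L)$. Define
$$E_i=o_i(e)-o_{i-1}(e)-\operatorname{div}\varphi_i(e).$$
Layer $i$ has the $2k$ literals
$$o_i(e)=0,\qquad\varphi_i(s^{-1},s)=0,\qquad o_{i-1}(e)=1,\qquad\varphi_i(e,s)=1\qquad(s\in S).$$
Make every set of $k+1$ of them a clause. Add one more clause, $\{o_0(e)=0\}\vee\{o_L(e)=1\}$.

Let $b_i$ count the false literals of layer $i$. Then
$$E_i+k=o_i(e)+\sum_s\varphi_i(s^{-1},s)+(1-o_{i-1}(e))+\sum_s(1-\varphi_i(e,s))\le b_i,$$
with equality for binary values. This has two consequences:

- The number of false clauses in layer $i$ is $\binom{b_i}{k+1}\ge b_i-k\ge E_i$.
- A binary response with $E_i\le0$ satisfies every clause of layer $i$.

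Under $Q_0$, let $R\equiv1$ with probability $\alpha$, and $R\equiv0$ otherwise. This law is symmetric and regular, and satisfies all clauses. Its encoded data $p$ lie on $\mathcal W$ and have $n\le NL$ arms, where $N=1+M\big(1+\binom{2k}{k+1}\big)$.

**The sharp interval.** Symmetry gives $\mathbb E_Q\operatorname{div}\varphi_i(e)=0$. By (3), every $Q\in\mathcal Q_{\rm inv}$ therefore satisfies
$$h_Q(x_0)=h_Q(e,0)+\sum_i\mathbb E_QE_i\le\alpha+n\delta. \tag{6}$$
If $\delta=0$, the extra clause gives $o_L(e)\ge o_0(e)$ a.s. In that case $\mathcal H_{\rm inv}(x_0)=\{\alpha\}$.

**The post-DA interval.** Suppose $n\delta\le1/4$. Let $\nu$ have support $F$ with $|F|\le m$, and put $\eta=\min\{1,I(m)\}$. Define a *flow response* by drawing $\varphi_1,\dots,\varphi_L$ independently from Lem. 4(A) and setting
$$o_0\equiv0,\qquad o_i(g)=\max_{j\le i}\operatorname{div}\varphi_j(g)\quad(g\in F),$$
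with $o_i=0$ outside $F$. On $F$ we have $o_i\le o_{i-1}+\operatorname{div}\varphi_i$ and $\mathbb E\,o_L=1-(1-\eta)^L$.

Let $Q_1$ mix $R\equiv1$, $R\equiv0$ and the flow response, with respective weights
$$\alpha+n\delta,\qquad\alpha,\qquad1-2\alpha-n\delta.$$
For each $g\in F$, the law $g^{-1}Q_1$ is regular and satisfies all clauses. It gives $o_0(e)$ the law $\mathrm{Bernoulli}(\alpha+n\delta)$. By (4), $\Lambda(Q_1,gp)=\delta$, so $Q_1$ satisfies (2). For $g\in F$,
$$h_{Q_1}(gx_0)=\alpha+n\delta+(1-2\alpha-n\delta)\big(1-(1-\eta)^L\big).$$
Since $\mathcal H_{\rm inv}(x_0)\subseteq\mathcal H_\nu(x_0)$, comparison with (6) gives
$$\Delta(p,\nu)\ge(1-2\alpha-n\delta)\big(1-(1-\eta)^L\big). \tag{7}$$

**Part (B).** Take $\alpha=1/4$, so that $N$ depends only on $|S|$. Set $c=1/(64N)$ and $L=\lfloor1/(4N\delta)\rfloor$. For $\delta\le c$ we have $n\delta\le1/4$ and $L\ge1/(8N\delta)\ge1$. Then (7) gives
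$$\Delta(p,\nu)\ge\tfrac14(1-e^{-\eta L})\ge\tfrac18\min\{1,\eta L\}\ge c\min\{1,I(m)/\delta\}.$$
The data depend on neither $m$ nor $\nu$.

**Part (C).** Since $S$ generates $G$ and $m<|G|$, we have $I(m)>0$. Apply (7) with $\delta=0$, small $\alpha$ and large $L$. ∎

### A.3 Proof of Thm. 3—Uncomputable sharp bounds

Berger (1966) proved that no algorithm decides whether a finite set of Wang tiles, which are unit squares with colored edges, tiles $\mathbb Z^2$ with matching edges. We encode a tile set as IV data.

**Clauses.** Use one orbit with responses $o(g)=R(g,0)$, one with responses $q(g)$, and one with responses $t_b(g)$ for each tile $b$. The query is $\mathbb E\,q(e)$. Let $s_1,s_2$ be the unit translations. Write $u\Rightarrow v$ for the clause $\{u=0\}\vee\{v=1\}$, and $u\Leftrightarrow v$ for both implications. Include:

1. $o(e)\Leftrightarrow o(s_i)$ and $q(e)\Leftrightarrow q(s_i)$ for $i=1,2$, and $o(e)\Rightarrow q(e)$;
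2. $\{q(e)=0\}\vee\{o(e)=1\}\vee\bigvee_b\{t_b(e)=1\}$;
3. $\{q(e)=0\}\vee\{o(e)=1\}\vee\{t_b(e)=0\}\vee\{t_{b'}(s_i)=0\}$, whenever $b'$ cannot follow $b$ in direction $s_i$.

Both $R\equiv0$ and $R\equiv1$ satisfy these clauses. Take $\rho$, $\lambda$ and $Q_0$ as in A.2, with $M$ large enough for the longest clause. The encoded data are well specified, finitely supported, rational and computable from the tile set.

**No tiling exists.** By (3) and symmetry, every $Q\in\mathcal Q_{\rm inv}$ satisfies all translates of all clauses a.s. The first family forces $o$ and $q$ to be constant on $G$ and binary, with $o\le q$. If $q=1$ and $o=0$, the other two families give a tiling: at each $g$, choose a tile $b$ with $t_b(g)=1$. Hence $q=o$ a.s., and (3) gives $\mathcal H_{\rm inv}(x_0)=\{\alpha\}$.

**A tiling exists.** The set of tilings is compact, so by amenability it carries a translation-invariant probability measure. Draw a tiling from it. Let $t_b$ indicate the positions of tile $b$, and set $q\equiv1$ and $o\equiv0$. Mix this response with $R\equiv1$ and $R\equiv0$, using weights $1-2\alpha$, $\alpha$ and $\alpha$. The mixture is symmetric and regular, and has zero leak by (4). Its query value is $1-\alpha$, while that of $Q_0$ is $\alpha$. Thus $\mathcal H_{\rm inv}(x_0)\supseteq[\alpha,1-\alpha]$. ∎

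### A.4 Proof of Thm. 4—Sharp graphical bounds with DA

We suppress the other parents of $X$ and $Y$. These are not descendants of $X$, $U$ or $T$. All other mechanisms are left unchanged throughout.

**Validity.** Take a symmetric model $X=a(U)$, $Y=f(X,U)$. On the enlarged graph, set
$$\widetilde X=T\,a(T^{-1}U),\qquad Y=f(\widetilde X,U).$$
The variable $U'=T^{-1}U$ has the law of $U$ and is independent of $T$ and of the other roots. By (1), $Y=f(a(U'),U')$. So the new observed law is the augmentation of the old one, and augmentation does not increase total variation. The function $h$ is unchanged and invariant, so the query value is the same.

**Hiding the instrument.** Conversely, take a model $\widetilde X=a(T,U)$, $Y=f(\widetilde X,U)$ contributing to $\mathcal H^\delta_\nu$. On the original graph, enlarge the latent variable to $(U,\tau)$, with an independent $\tau\sim\nu$. Set
$$X=\tau^{-1}a(\tau,U),\qquad Y=f(\tau X,U). \tag{8}$$
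The observed law of (8) is the image of the given observed law under $(t,\tilde x,\text{rest})\mapsto(t^{-1}\tilde x,\text{rest})$. This map sends the augmented data to $p$, so (8) is within $\delta$ of $p$. Its mean outcome under $\mathrm{do}(x_0)$ equals the given post-DA value.

**Part (A).** For Haar measure, (8) is symmetric under the action $g(U,\tau)=(U,\tau g^{-1})$.

**Part (B).** Use the latent variable $(U,\omega)$, with $\tau=\tau(\omega)$ from Lem. 3. Replace the outcome equation in (8) by $Y=f(\Phi(X,\omega),U)$. This model is symmetric under $g(U,\omega)=(U,g\omega)$, and its query value differs from that of (8) by at most $\eta$.

Couple the observables of (8) with a draw from $p$ so that they agree with probability at least $1-\delta$. When they agree, $X\in\mathcal W$. If the event in Lem. 3 also occurs, the replacement changes no observable. The new observed law is therefore within $\delta+\eta$ of $p$. ∎

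### A.5 Proof of Prop. 1—Additive rate

**Upper bound.** If $h$ is accepted after DA, Jensen's inequality shows that $\bar h(x)=\mathbb E\,h(\tau x)$ satisfies the baseline constraint. The function $\mathbb E\,h(\Phi(x,\omega))$ is invariant and lies within $\eta=(|S|+1)I(m)$ of $\bar h$ on $\mathcal W$. Its leak is thus at most $\delta+\eta$. Mix it with an invariant zero-leak function as in A.2.

**Data.** Let $\delta\le1/16$, $\alpha=8\delta$, $J=\{0\}\sqcup S$ and $x_0=(e,0)$. Let $Y$ be an independent fair coin, $Z$ uniform on $\{+,-\}$, and $s$ uniform on $S$.

- In arm $-$, set $X=(e,s)$.
- In arm $+$, set $X=x_0$ with probability $\alpha$, and $X=(s^{-1},s)$ otherwise.

The function $h\equiv1/2$ has zero leak.

**The sharp endpoint.** For invariant $h$, put $u=h(x_0)-\frac12$ and $v=\mathbb E_s\,h(e,s)-\frac12$. Up to sign, the two conditional residuals are $r_-=v$ and $r_+=\alpha u+(1-\alpha)v$. The constraint $r_+^2+r_-^2\le2\delta^2$ gives $|v|\le1/4$ and $|u|\le2\delta/\alpha=1/4$. Choose a feasible invariant $h$ maximizing $h(x_0)$. After averaging over $s$, we may assume $h(g,s)=\frac12+v$ for all $g$ and $s$.

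**Perturbation.** Let $F$ be the support of $\nu$ and $\eta=\min\{I(m),\delta\}$. Let $\varphi$ be the mean of the flow in Lem. 4(A), and put $\psi(g,s)=\varphi(g,s)-\varphi(gs,s^{-1})\in[-1,1]$. Since $S=S^{-1}$, every $g\in F$ satisfies
$$\sum_s\psi(g,s)=\eta,\qquad\sum_s\psi(gs^{-1},s)=-\eta.$$
Add $\frac18(\psi(g,s)-\eta/|S|)$ to each $h(g,s)$, and add
$$t=\frac{(1-\alpha)\eta}{4\alpha|S|}\le\frac1{32}$$
to each $h(g,0)$. All values stay in $[0,1]$, and both residuals are unchanged at every $T=g\in F$. The upper endpoint therefore rises by at least $t\ge\min\{1,I(m)/\delta\}/(64|S|)$. ∎

### A.6 Proof of Lem. 1—Valid instruments with DA

**Part (A).** We have $\Lambda(Q,gp)=\Lambda(g^{-1}Q,p)$. So each $Q\in\mathcal Q_{\rm inv}$ satisfies (2), and $Q^\nu=Q$. For any $Q$ satisfying (2), Jensen's inequality gives
$$\Lambda(Q^\nu,p)\le\int\Lambda(g^{-1}Q,p)\,\nu(dg)\le\delta.$$

**Part (B).** Given $T=g$, the law of $TR$ is $gQ$. Independence means that this law is constant for $\nu$-almost every $g$. By continuity and full support, it is then constant on $G$.

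**Part (C).** Let $\omega\in\{0,1\}^G$ consist of i.i.d. fair bits, and let $\kappa:\{0,1\}^G\to[0,1]$ be a Borel injection. The response $R(g)=\kappa(g^{-1}\omega)$ has a symmetric law $Q$. Since $g\,\kappa^{-1}(R(g))=\omega$, any data with zero leak under $Q$ make $X\kappa^{-1}(Y)$ distributed as $\omega$.

Set $X=x$ if $\omega(e)=1$, and $X=x'$ otherwise, with $Y=R(X)$. After augmentation, the same decoding returns $T\omega$. By hypothesis $T\omega\overset d=\omega$, so for every $g$,
$$\tfrac12=\Pr\big(\omega(T^{-1}g)=1\big)=\tfrac12+\tfrac14\big(\nu_x(g)-\nu_{x'}(g)\big).$$
Hence $\nu_x=\nu_{x'}$. ∎
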